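# STOCHASTIC VARIATIONAL INEQUALITIES: THE PRICE OF ANARCHY OF EXPECTED RESIDUAL MINIMIZATION IN TRAFFIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wets and Zhang proposed to solve a stochastic traffic equilibrium problem by minimizing the expected gap function. We determine how much expected travel cost this expected residual minimization (ERM) formulation can lose against the best here-and-now flow with the same recourse. Link costs are polynomials of degree at most $p$ with nonnegative integrable random coefficients, and the random demand is bounded. The worst ratio for a global minimizer is exactly $9/4$ when $p=1$, and exactly twice the deterministic price of anarchy when $p\ge2$. For local minimizers and stationary points it is exactly $(2-\frac1{p+1})^{p+1}$. The first ratio grows like $2p/\ln p$ and the second exponentially. We also find both ratios exactly for series-parallel networks with one origin-destination pair and fixed demand. They are strictly smaller, so the worst case depends on the network topology. The bounds for general networks extend to smoothing sample average approximations, up to an additive smoothing term.

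**Key words.** Stochastic variational inequalities, expected residual minimization, gap function, price of anarchy, stationary point, series-parallel network.

**AMS subject classifications.** 90C33, 90C15, 90B20.

## 1. Introduction

A Wardrop equilibrium of a deterministic traffic network is a feasible path flow $x\in X$ such that

$$(y-x)^TF(x)\ge0,\qquad\forall\,y\in X,$$

where $F$ is the vector of path costs. Its total travel cost $x^TF(x)$ need not be minimal, but the loss is well understood. Put $\beta_0=0$ and

$$\beta_j=j(j+1)^{-1-1/j}\quad(j\ge1),\qquad\alpha_j=\frac1{1-\beta_j}\quad(j\ge0).$$

If the link costs are polynomials of degree at most $p$ with nonnegative coefficients, an equilibrium costs at most $\alpha_p$ times the minimum. This constant, the *price of anarchy*, is attained on two parallel links [16, 18]. One has $\alpha_1=4/3$ and $\alpha_p\sim p/\ln p$.

Now let the data depend on a random vector $\xi\in\Xi$. The network has $m$ origin-destination (OD) pairs and $n$ paths, and $I_i$ is the set of paths of the $i$th pair. Let $A$ and $\Delta$ be the OD-path and link-path incidence matrices, let $b_\xi$ be the demand, and put

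$$X_\xi=\{x\mid Ax=b_\xi,\ x\ge0\},\qquad F(\xi,x)=\Delta^TT(\xi,\Delta x),\qquad T_k(\xi,v)=\sum_{j=0}^pa_{kj}(\xi)v_k^j.$$

As a rule no flow is an equilibrium for every $\xi$, and two substitutes are in use.

- The *expected value* (EV) formulation [11] solves the variational inequality for $E[F(\xi,\cdot)]$, here with demand $E[b_\xi]$.
- The *expected residual minimization* (ERM) formulation [1, 3, 4, 14, 20] minimizes the mean of a function that measures the violation of equilibrium.

We study the ERM-formulation of Chen, Wets and Zhang [5]. It adjusts a first-stage decision $x$ to the demand by the recourse

$$u(\xi,x)=x+A^\dagger(b_\xi-Ax),\qquad A^\dagger=A^T(AA^T)^{-1},$$

and takes the gap function at $u(\xi,x)$ as the residual. With $D=\{x\mid u(\xi,x)\ge0\ \ \forall\,\xi\in\Xi\}$, the problem is

$$\min_{x\in D}\ \varphi(x)=C(x)-S(x),\tag{1.1}$$

where

$$C(x)=E\big[u(\xi,x)^TF(\xi,u(\xi,x))\big],\qquad S(x)=E\Big[\min_{y\in X_\xi}y^TF(\xi,u(\xi,x))\Big].$$

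The following assumption is in force throughout.

ASSUMPTION 1. *The degree bound $p\ge1$ is an integer, the coefficients $a_{kj}$ are nonnegative and integrable, $b_\xi$ is positive and bounded on $\Xi$, and $D\ne\emptyset$.*

We call $x\in D$ *stationary* if

$$\liminf_{\tau\downarrow0}\frac{\varphi(x+\tau(z-x))-\varphi(x)}{\tau}\ge0,\qquad\forall\,z\in D.$$

Local minimizers are stationary. For $p=1$ the function $\varphi$ is convex. For larger $p$ it need not be, and a local method delivers a stationary point; the convergence of such points is analyzed in [5].

In [5], ERM-solutions are assessed by the distribution of the residual and by their distance to the equilibria of the individual scenarios. We ask what they cost the travelers. The function $C$ is the expected total travel cost, and $C^*=\min_DC$ is the cost of the best first-stage decision with the same recourse. Since (1.1) subtracts $S$, it rewards a flow for making the shortest paths longer. It is therefore not evident that an ERM-solution is efficient.

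DEFINITION 1.1. *For a class of instances, the price of anarchy of the minimizers (of the stationary points) is the supremum of $C(x)/C^*$ over all instances in the class with $C^*>0$ and all global minimizers (stationary points) $x$ of (1.1).*

Our main result gives these suprema exactly.

THEOREM 1.2. *Let Assumption 1 hold.*

*(i) Over all networks and distributions, the prices of anarchy of the minimizers and of the stationary points are, respectively,*

$$\gamma_p=\begin{cases}9/4,&p=1,\\2\alpha_p,&p\ge2,\end{cases}\qquad\text{and}\qquad\sigma_p=\Big(\frac{2p+1}{p+1}\Big)^{p+1}.$$

*(ii) Over series-parallel networks with one OD-pair and fixed demand, they are*

$$\gamma_p^{\rm SP}=2+\alpha_p\beta_{p-1}\qquad\text{and}\qquad\sigma_p^{\rm SP}=\max_{0\le j\le p}\,(p+1-j)\alpha_j.$$

*The values $\sigma_p$ and $\sigma_p^{\rm SP}$ do not change if stationary points are replaced by local minimizers.*

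TABLE 1.1. *The constants of Theorem 1.2*

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_p$ | 4/3 | 1.626 | 1.896 | 2.151 | $p/\ln p$ |
| $\gamma_p^{\rm SP}$ | 2 | 2.406 | 2.730 | 3.016 | $p/\ln p$ |
| $\gamma_p$ | 9/4 | 3.252 | 3.791 | 4.301 | $2p/\ln p$ |
| $\sigma_p^{\rm SP}$ | 2 | 3 | 4 | 16/3 | $p^2/(4\ln p)$ |
| $\sigma_p$ | 9/4 | 4.630 | 9.379 | 18.896 | $2^{p+1}/\sqrt e$ |

Earlier efficiency bounds under uncertainty concern flows that satisfy an equilibrium condition. Guo, Yang and Liu [10] treated logit equilibria. Wang, Doan and Chen [19] obtained bounds for random demand that depend on its distribution. Correa, Hoeksma and Schröder [8] showed that the deterministic bounds persist for Bayesian equilibria when commodities are present at random. For approximate equilibria [6, 7], risk-averse equilibria [13, 15] and equilibria with perturbed costs [12], the bounds involve the size of the deviation, and dependence on topology was found in [6, 12, 13, 15]. An ERM-solution comes with no prescribed deviation level, and the constants in Theorem 1.2 depend on $p$ alone. We know of no earlier bound on the price of anarchy of an ERM-formulation.

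Several of our tools are borrowed. The upper bound $2\alpha_p$ is a short application of the link inequality of Correa, Schulz and Stier-Moses [9]; that a small average gap gives a cost guarantee is familiar from no-regret routing [2]. Our first construction starts from generalized Braess graphs [17], and induction over a series-parallel decomposition was used in a related setting in [15]. The new ingredients are the estimate for stationary points, the two-parameter inequality of Lemma 4.1, and the random networks that make all four bounds sharp.

Section 2 proves the upper bounds for general networks, including the smoothing sample average approximation (SSAA) of [5]. Section 3 shows that they are sharp. Section 4 treats series-parallel networks. Section 5 shows that no finite bound exists for ERM with the natural residual or the regularized gap function, nor for the EV-formulation with correlated demand and costs.

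We use the convention $0^0=1$. When the demand is fixed, $C$ and $S$ depend on $x$ only through the flow $u(\xi,x)$, which does not depend on $\xi$. We then identify $D$ with the set $X$ of feasible flows.

## 2. Upper bounds on the expected travel cost

Let $\vartheta_0=0$ and $\vartheta_j=(j+1)^{-1/j}$ for $j\ge1$. This sequence is increasing and stays below 1.

LEMMA 2.1.

*(i) For $v,w\ge0$ one has $wv^j\le w^{j+1}+\beta_jv^{j+1}$, with equality at $w=\vartheta_jv$.*

*(ii) The sequence $\beta_0,\beta_1,\dots$ is increasing and concave, and $\alpha_j\le j+1$.*

*Proof.* Part (i), the inequality of [9], follows by maximizing $wv^j-w^{j+1}$ over $w$.

For (ii), let $\beta(t)=t(1+t)^{-1-1/t}$ for $t>0$. Then $\beta(0+)=0$ and $\beta'(t)=\beta(t)\ln(1+t)/t^2>0$. Since $t/(1+t)<\ln(1+t)<t$,

$$(\ln\beta')'(t)=\frac{\ln(1+t)}{t^2}+\frac1{(1+t)\ln(1+t)}-\frac2t<0.$$

Finally, $\beta_j\le j/(j+1)$ gives $\alpha_j\le j+1$. □

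We treat (1.1) and its smoothing together. For $y\in R^d$, let $h_0(y)=\min_ly_l$ and

$$h_\mu(y)=-\mu\ln\Big(\frac1d\sum_{l=1}^de^{-y_l/\mu}\Big),\qquad\mu>0.$$

Each $h_\mu$ is concave and nondecreasing, vanishes at 0, and satisfies $h_0\le h_\mu\le h_0+\mu\ln d$. Define

$$S_\mu(x)=E\sum_{i=1}^m(b_\xi)_i\,h_\mu\big(F_{I_i}(\xi,u(\xi,x))\big),\qquad\varphi_\mu=C-S_\mu,\qquad H=\sum_{i=1}^mE[(b_\xi)_i]\ln|I_i|.$$

Then $\varphi_0=\varphi$, and $\varphi_\mu+\mu H$ is the exponential smoothing used in [5].

By Assumption 1, $C$ is a polynomial in $x$ that is convex on $D$. It attains its minimum on $D$, because it depends only on $(I-A^\dagger A)x$, which ranges over a compact set.

LEMMA 2.2. *Let $\mu\ge0$ and $x,z\in D$. Then the following hold.*

*(i) $0\le S_\mu(x)\le E[u(\xi,z)^TF(\xi,u(\xi,x))]+\mu H$.*

*(ii) $S_\mu(\theta x+(1-\theta)z)\ge\theta^pS_\mu(x)$ for $\theta\in[0,1]$.*

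*(iii) If $x$ is stationary for $\varphi_\mu$, then $\nabla C(x)^T(x-z)\le pS_\mu(x)$.*

*(iv) If $x$ minimizes $\varphi_\mu$ on $D$, then $\varphi_\mu(x)\le C^*$.*

*Proof.* Part (i) follows from $F\ge0$ and $u(\xi,z)\in X_\xi$.

Since $u(\xi,\cdot)$ is affine and nonnegative on $D$, we have $u(\xi,\theta x+(1-\theta)z)\ge\theta u(\xi,x)$. Every path cost at $\theta x+(1-\theta)z$ is thus at least $\theta^p$ times its value at $x$. Concavity and $h_\mu(0)=0$ give $h_\mu(\theta^py)\ge\theta^ph_\mu(y)$, and (ii) follows from the monotonicity of $h_\mu$.

By (ii),

$$\varphi_\mu(x+\tau(z-x))-\varphi_\mu(x)\le C(x+\tau(z-x))-C(x)+\big(1-(1-\tau)^p\big)S_\mu(x).$$

Dividing by $\tau$ and letting $\tau\downarrow0$ proves (iii). Part (iv) follows from $\varphi_\mu\le C$. □

THEOREM 2.3. *Let $\mu\ge0$ and $x\in D$.*

*(i) If $x$ is stationary for $\varphi_\mu$, then $C(x)\le\sigma_pC^*+p\mu H$.*

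*(ii) If $\varphi_\mu(x)\le C^*$, in particular if $x$ minimizes $\varphi_\mu$, then $C(x)\le\alpha_p(2C^*+\mu H)$.*

*Proof.* Let $z$ minimize $C$, and write $v=\Delta u(\xi,x)$ and $w=\Delta u(\xi,z)$. Then

$$C(x)=E\sum_{k,j}a_{kj}v_k^{j+1},\qquad\nabla C(x)^T(x-z)=E\sum_{k,j}(j+1)a_{kj}v_k^j(v_k-w_k),$$

and Lemma 2.2(i) reads

$$S_\mu(x)\le E\sum_{k,j}a_{kj}w_kv_k^j+\mu H.\tag{2.1}$$

(i) From Lemma 2.2(iii) and (2.1),

$$\begin{aligned}C(x)&\le C(x)-\nabla C(x)^T(x-z)+pS_\mu(x)\\&\le E\sum_{k,j}a_{kj}\big[(p+j+1)w_kv_k^j-jv_k^{j+1}\big]+p\mu H.\end{aligned}$$

Apply Young's inequality $(j+1)tv_k^j\le jv_k^{j+1}+t^{j+1}$ with $t=(1+\frac p{j+1})w_k$. It bounds the bracket by $(1+\frac p{j+1})^{j+1}w_k^{j+1}$. The factor $(1+\frac p{j+1})^{j+1}$ increases with $j$ and equals $\sigma_p$ at $j=p$.

(ii) By (2.1) and Lemma 2.1,

$$C(x)\le C^*+S_\mu(x)\le2C^*+\beta_pC(x)+\mu H.\qquad\square$$

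Minimizers are stationary and $\sigma_1=9/4$, so the case $\mu=0$ gives the upper bounds in Theorem 1.2(i).

Up to an additive constant, the SSAA problem for a sample $\xi^1,\dots,\xi^N\in\Xi$ minimizes over $D$ the function $\varphi_\mu$ of the empirical distribution. Let $C^N$ and $H^N$ be the corresponding $C$ and $H$.

COROLLARY 2.4. *For every sample, every stationary point $x$ of the SSAA problem satisfies*

$$C^N(x)\le\sigma_p\min_DC^N+p\mu H^N.$$

*Every iterate $x\in D$ of a method that starts at a minimizer of $C^N$ and never increases the SSAA objective satisfies*

$$C^N(x)\le\alpha_p\big(2\min_DC^N+\mu H^N\big).$$

*Proof.* Apply Theorem 2.3 to the empirical distribution. For that distribution, $\varphi_\mu\le\min_DC^N$ at the starting point, and hence at every iterate. □

**Remark 1.** Solving one convex program for the starting point thus secures the factor $2\alpha_p$, without global minimization of the residual. Suppose further that the demand is fixed and that the sample mean of each $a_{kj}$ has relative error at most $\varepsilon<1$. Then $(1-\varepsilon)C\le C^N\le(1+\varepsilon)C$ on $D$, so the corollary also bounds the true expected cost.

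## 3. Sharpness of the bounds

We construct networks in which Lemma 2.2(i) and (ii) are asymptotically equalities. They contain many lightly loaded links, a few of which determine the shortest path in each scenario. These links contribute little to $C$, but they keep $S$ large only when almost all of them are loaded.

The instances are indexed by an integer $M\to\infty$. Certain objects in them are declared *active*, independently, with probability $q=M^{-1/2}$.

LEMMA 3.1. *Let $y_1,\dots,y_M\ge0$ have mean $\bar y\le1$. With probability at least $1-\exp(-M^{1/4}/2)$, some active index $l$ satisfies $y_l\le\bar y+M^{-1/4}$.*

*Proof.* Put $\eta=M^{-1/4}$. By Markov's inequality, at least $M\eta/(\bar y+\eta)\ge M\eta/2$ indices satisfy $y_l\le\bar y+\eta$. The probability that none of them is active is at most $\exp(-qM\eta/2)$. □

The next lemma reduces each lower bound to a question about a function of one variable.

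LEMMA 3.2. *Consider instances with fixed demand, feasible sets $X_M$ and objectives $\varphi^M=C_M-S_M$. Let $\Theta_M:X_M\to[0,1]$ and $\Gamma:[0,1]\to(0,\infty)$ be continuous, let $s>0$, and put $\psi(\theta)=\Gamma(\theta)-s\theta^p$. Assume the following.*

*(a) $0<C_M^*\le\Gamma(0)+o(1)$, and there are $\bar x_M\in X_M$ with $\Theta_M(\bar x_M)\to1$ and $\varphi^M(\bar x_M)\le\psi(1)+o(1)$.*

*(b) For every sequence $x_M\in X_M$ with $\varphi^M(x_M)$ bounded,*

$$C_M(x_M)\ge\Gamma(\Theta_M(x_M))-o(1),\qquad S_M(x_M)\le s\,\Theta_M(x_M)^p+o(1).$$

*(c) There is $\theta_0\in[0,1)$ such that $\psi>\psi(1)$ on $[\theta_0,1)$.*

*Then for large $M$ there are local minimizers $x_M$ of $\varphi^M$ with*

$$\liminf_{M\to\infty}\frac{C_M(x_M)}{C_M^*}\ge\frac{\Gamma(1)}{\Gamma(0)}.\tag{3.1}$$

*If $\theta_0=0$, then (3.1) holds for every sequence of global minimizers.*

*Proof.* Let $x_M$ be any minimizer of $\varphi^M$ on the compact set $\{\Theta_M\ge\theta_0\}$, which contains $\bar x_M$ for large $M$. Then $0\le\varphi^M(x_M)\le\psi(1)+o(1)$, and (b) gives $\psi(\Theta_M(x_M))\le\psi(1)+o(1)$. By (c) and continuity, $\Theta_M(x_M)\to1$.

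Hence $\Theta_M(x_M)>\theta_0$ for large $M$, so $x_M$ is a local minimizer on $X_M$. Inequality (3.1) follows from (a) and (b). If $\theta_0=0$, then $x_M$ was an arbitrary global minimizer. □

### 3.1. A deterministic network

Fix a rational $\delta\in(0,1]$, put $r=1+\delta$, and fix $c$ with

$$0\le c\le\frac\delta2\min\{r^p,\ p+1\}.\tag{3.2}$$

Write $\delta=h/(L-h)$ with positive integers $h$ and $L\ge2h$. Every residue class modulo $h$ in $\{1,\dots,L\}$ has the form $i_0<\dots<i_d$, where $1\le d<L/h\le2/\delta$. On that class set $\lambda_{i_l}=l/d$. Then

$$\lambda_i=0\quad(i\le h),\qquad\lambda_i=1\quad(i>L-h),\qquad\lambda_{i+h}-\lambda_i\ge\delta/2\quad(i\le L-h).\tag{3.3}$$

The network $G_0$ carries demand $L$ from $O$ to $Z$. It has $L$ *lanes*

$$O\xrightarrow{\ \lambda_iv^p\ }P_i\xrightarrow{\ \ c\ \ }Q_i\xrightarrow{\ (1-\lambda_i)v^p\ }Z,\qquad i=1,\dots,L,$$

with the indicated link costs. For each $i\le L-h$ it also has a *crossing* $P_{i+h}\to Q_i$ of cost zero. Its paths are the lanes and the $L-h$ *zigzags* $O\to P_{i+h}\to Q_i\to Z$. Let $C_0$ be its total cost function.

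For $\theta\in[0,1]$, let $x^\theta$ put $1-\theta$ on every lane and $\theta r$ on every zigzag. This flow is feasible because $r(L-h)=L$. By (3.3), every link with a nonzero coefficient of $v^p$ carries $1+\theta\delta$. Hence

$$\Gamma(\theta):=C_0(x^\theta)=L\big[(1+\theta\delta)^{p+1}+c(1-\theta)\big].\tag{3.4}$$

Put $\ell=r^p+c$.

LEMMA 3.3.

*(i) At $x^1$, every path of $G_0$ costs at least $\ell$.*

*(ii) If a feasible flow $x$ puts at least $\theta r$ on every zigzag, then $C_0(x)\ge\Gamma(\theta)$.*

*Proof.* At $x^1$ a lane costs $\ell$. By (3.3) and (3.2), a zigzag costs at least $r^p(1+\delta/2)\ge\ell$.

At $x^\theta$, the partial derivative of $C_0$ with respect to any lane flow is $\nu=(p+1)(1+\theta\delta)^p+c$. For the $i$th zigzag it is

$$\nu_i\ge(p+1)(1+\theta\delta)^p(1+\delta/2)\ge\nu,$$

again by (3.3) and (3.2). Let $x_i$ be the flow on the $i$th zigzag. Since $C_0$ is convex and $x$, $x^\theta$ have the same total flow,

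$$C_0(x)-C_0(x^\theta)\ge\nabla C_0(x^\theta)^T(x-x^\theta)=\sum_{i\le L-h}(\nu_i-\nu)(x_i-\theta r)\ge0.\qquad\square$$

### 3.2. The stochastic network

To obtain $G_M$, replace the $i$th crossing by the $M$ routes

$$P_{i+h}\to P_{il}\to Q_{il}\to Q_i,\qquad l=1,\dots,M.$$

The first and last links of each route have cost zero, and we call the middle link a *probe*. Add the *gates* $O\to P_{il}$ and $Q_{il}\to Z$. Each pair $(i,l)$ is active with probability $q$, and the costs are as follows.

| | probe $(i,l)$ | each of its two gates |
|---|---|---|
| $(i,l)$ active | $\ell\,(Mv/r)^p$ | $0$ |
| $(i,l)$ inactive | $0$ | $\ell\,(M^2v)^p$ |

The network is acyclic. Besides the lanes, it has four paths through each probe: a copy of the zigzag, two paths with one gate, and the *direct path* $O\to P_{il}\to Q_{il}\to Z$. There are no other paths.

Let $v_{il}$ be the flow on probe $(i,l)$, and define

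$$\Theta_M(x)=\min_{i\le L-h}\ \frac1r\sum_{l=1}^Mv_{il}.$$

No path uses two probes, so $\sum_{i,l}v_{il}\le L=r(L-h)$ and $\Theta_M\le1$.

LEMMA 3.4. *The instances $G_M$ satisfy (a) and (b) of Lemma 3.2, with $\Gamma$ given by (3.4) and $s=L\ell$.*

*Proof.* (a) Every path contains a link whose expected cost is positive at positive flow, so $C_M^*>0$. Unit flow on every lane gives $C_M^*\le\Gamma(0)$.

Let $\bar x_M$ put $M^{-2}$ on every direct path and $r/M-M^{-2}$ on every zigzag copy. Each probe carries $r/M$ and each gate carries $M^{-2}$, so $\Theta_M(\bar x_M)=1$. The flows on the links of the lanes converge to those of $x^1$. The probes contribute $qL\ell$ to $C_M(\bar x_M)$, and the gates contribute at most $2L\ell/M$. Thus $C_M(\bar x_M)\to\Gamma(1)$.

In every scenario, a path with a gate costs at least $\ell$, because either that gate or its probe costs $\ell$. By Lemma 3.3(i), the other paths cost at least $\ell-o(1)$, uniformly. Hence $S_M(\bar x_M)\ge L\ell-o(1)$.

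(b) Let $\varphi^M(x_M)$ be bounded, and write $\theta=\Theta_M(x_M)$. A lane never costs more than $L^p+c$. So $S_M(x_M)$ is bounded, and therefore so is $C_M(x_M)$.

Let $g$ be the sum of the flows on the gates, of which there are at most $2LM$. By Jensen's inequality,

$$C_M(x_M)\ge(1-q)\,\ell\,M^{2p}\,\frac{g^{p+1}}{(2LM)^p},$$

so $g\to0$. Move the flow of each path with a gate to the zigzag copy through the same probe, and then merge the copies. The result is a feasible flow of $G_0$ with at least $\theta r$ on each zigzag. The flow on each link of a lane has changed by at most $g$. Lemma 3.3(ii) now gives $C_M(x_M)\ge\Gamma(\theta)-o(1)$.

Finally, choose $i$ attaining the minimum in $\Theta_M(x_M)$. The numbers $y_l=Mv_{il}/r$ have mean $\theta$. If $(i,l)$ is active, its direct path costs $\ell y_l^p$. By Lemma 3.1,

$$S_M(x_M)\le L\ell\,(\theta+M^{-1/4})^p+L(L^p+c)\exp(-M^{1/4}/2)=L\ell\,\theta^p+o(1).\qquad\square$$

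The Bureau of Public Roads (BPR) costs used in [5] have the form $t_k^0\big(1+0.15\,(v_k/(c_\xi)_k)^p\big)$, with fixed free-flow times $t_k^0>0$ and random capacities $(c_\xi)_k>0$. The lower bounds hold within this model.

THEOREM 3.5. *For every $\varepsilon>0$ there are acyclic instances with one OD-pair, fixed demand, finitely many scenarios and BPR costs of exponent $p$ such that, respectively,*

*(i) some local minimizer of (1.1) satisfies $C(x)\ge(\sigma_p-\varepsilon)C^*$;*

*(ii) every global minimizer of (1.1) satisfies $C(x)\ge(\gamma_p-\varepsilon)C^*$.*

*Proof.* In $G_M$ only the coefficients of $v^p$ are random. Adding $(1+v^p)/M$ to every link cost therefore produces BPR costs. Paths have at most five links and link flows are at most $L$, so this changes $C_M$ and $S_M$ by $O(1/M)$ uniformly. Conditions (a) and (b) remain valid.

It remains to verify (c) for $\psi(\theta)=\Gamma(\theta)-L\ell\theta^p$, and to evaluate

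$$\frac{\Gamma(1)}{\Gamma(0)}=\frac{r^{p+1}}{1+c}.$$

Direct calculation gives

$$\psi'(1)<0\iff c>r^p\Big(\delta-\frac p{p+1}\Big),\tag{3.5}$$

$$\psi(0)>\psi(1)\iff c>\frac{r^p\delta-1}2.\tag{3.6}$$

(i) Take $c=0$ and a rational $\delta<p/(p+1)$. By (3.5), condition (c) holds for some $\theta_0<1$. As $\delta\uparrow p/(p+1)$, the ratio $r^{p+1}$ tends to $\sigma_p$.

(ii) We first show that (3.2) and the inequalities in (3.5) and (3.6) together give (c) with $\theta_0=0$. Write

$$\psi(\theta)-\psi(1)=L\ell\,\big(W(\theta)-\theta^p\big),\qquad W(\theta)=1-\frac{\Gamma(1)-\Gamma(\theta)}{L\ell}.$$

The constant coefficient of the polynomial $W$ is positive by (3.6). Its linear coefficient $((p+1)\delta-c)/\ell$ is nonnegative by (3.2), and its higher coefficients are nonnegative by (3.4). The coefficients sum to $W(1)=1$, and $W'(1)<p$ by (3.5). The weighted arithmetic-geometric mean inequality gives

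$$W(\theta)\ge\theta^{W'(1)}>\theta^p,\qquad0<\theta<1.$$

Since also $W(0)>0$, condition (c) holds with $\theta_0=0$.

For $p=1$, the choice $c=0$, $\delta<1/2$ satisfies all three conditions. The ratio tends to $9/4$ as $\delta\uparrow1/2$.

For $p\ge2$, let

$$r_*=(p+1)^{1/p},\qquad\delta_*=r_*-1,\qquad c_*=\frac{(p+1)\delta_*-1}2.$$

From $(1+\frac1{p+1})^p<e<p+1<2^p$ we get $\frac1{p+1}<\delta_*<1$. Hence both inequalities in (3.2) are strict at $(\delta_*,c_*)$. At this point the inequality in (3.5) becomes $(p+1)\delta_*<2p-1$, which is true because $\delta_*<1$ and $p\ge2$. The inequality in (3.6) becomes an equality.

Increase $c$ slightly, and then move $\delta$ to a sufficiently close rational number. This gives pairs arbitrarily near $(\delta_*,c_*)$ that satisfy all three conditions. Their ratios approach

$$\frac{r_*^{p+1}}{1+c_*}=\frac{2(p+1)r_*}{(p+1)r_*-p}=\frac2{1-\beta_p}=2\alpha_p.\qquad\square$$

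Theorems 2.3 and 3.5 prove Theorem 1.2(i).

## 4. Series-parallel networks

A two-terminal network is *series-parallel* if it is a single link, or the series or parallel composition of two series-parallel networks. In this section the terminals form the only OD-pair and the demand is fixed.

### 4.1. Upper bounds

Let $t_k$ be the expected cost function of link $k$. For a link flow $v$ in a network $G$, write

$$C_G(v)=\sum_kv_kt_k(v_k),\qquad R_G(v)=\sum_kv_k^2t_k'(v_k).$$

Let $s_G$ be the shortest path length for the link lengths $t_k(v_k)$, and let $\Lambda_G$ be the shortest path length for the marginal costs $t_k(v_k)+v_kt_k'(v_k)$. Then $s_G\le\Lambda_G$, and the set

$$\Pi_G=\{(s,\Lambda)\mid0\le s\le s_G,\ \ s\le\Lambda\le\Lambda_G\}$$

is the convex hull of the four corners $(0,0)$, $(s_G,s_G)$, $(s_G,\Lambda_G)$ and $(0,\Lambda_G)$.

LEMMA 4.1. *Let $\omega\in[0,1]$ and*

$$\rho(\omega)=\max_{0\le j\le p}\big(1+\omega(p-j)\big)\alpha_j.$$

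*Let $v$ and $w$ be flows of values $b\ge0$ and $b'\ge0$ in a series-parallel network $G$, and let $\Pi_G$ be formed at $v$. Then, for all $(s,\Lambda)\in\Pi_G$,*

$$b\big[(1-\omega+\omega p)s+\omega\Lambda\big]-\omega R_G(v)\le\rho(\omega)\big[C_G(w)+\Lambda(b-b')\big].\tag{4.1}$$

*Proof.* Both sides are affine in $(s,\Lambda)$, so it suffices to check the corners. We use induction on the number of links.

Suppose $G$ is one link with expected cost $t(v)=\sum_j\bar a_jv^j$. Then $b=v$ and $b'=w$. At $(0,0)$ the left side is nonpositive and the right side is nonnegative.

At $(s_G,s_G)$ the left side is $\sum_j\bar a_j(1+\omega(p-j))v^{j+1}$. By Lemma 2.1(i), the bracket on the right is

$$\sum_j\bar a_j\big(w^{j+1}+v^{j+1}-wv^j\big)\ge\sum_j\bar a_j\frac{v^{j+1}}{\alpha_j},$$

and (4.1) follows from the definition of $\rho(\omega)$.

At $(s_G,\Lambda_G)$ the left side is $(1+\omega p)\,vt(v)$. The bracket on the right is at least $vt(v)$, because $\Lambda_G$ is the derivative at $v$ of the convex function $w\mapsto wt(w)$. The term $j=0$ gives $\rho(\omega)\ge1+\omega p$, so (4.1) holds. At $(0,\Lambda_G)$ the right side is the same and the left side is no larger.

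If $G$ is the parallel composition of $G_1$ and $G_2$, then $\Pi_G\subseteq\Pi_{G_1}\cap\Pi_{G_2}$, and the values of the flows add. We sum (4.1) for $G_1$ and $G_2$ at the same point $(s,\Lambda)$.

If $G$ is their series composition, the flows have values $b$ and $b'$ in both parts. Each corner of $\Pi_G$ is the sum of the corresponding corners of $\Pi_{G_1}$ and $\Pi_{G_2}$, and we sum (4.1) at those corners. □

THEOREM 4.2. *In a series-parallel network with fixed demand, every stationary point of (1.1) satisfies $C(x)\le\sigma_p^{\rm SP}C^*$. If in addition $\varphi(x)\le C^*$, in particular if $x$ is a global minimizer, then $C(x)\le\gamma_p^{\rm SP}C^*$.*

*Proof.* Let $b$ be the demand, let $v=\Delta x$, and let $w$ be the link flow of a minimizer of $C$. The mean of a minimum is at most the minimum of the means, so $S(x)\le bs_G$.

Apply Lemma 2.2(iii) with $z$ concentrated on a path of marginal cost $\Lambda_G$. This gives

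$$C(x)\le b(\Lambda_G+ps_G)-R_G(v).\tag{4.2}$$

By (4.1) at $(s_G,\Lambda_G)$ with $\omega=1$ and $b'=b$, the right side is at most $\rho(1)C^*=\sigma_p^{\rm SP}C^*$.

If $\varphi(x)\le C^*$, then also $C(x)\le C^*+bs_G$. Multiply this inequality by $1-\omega$, multiply (4.2) by $\omega$, and add. By (4.1),

$$C(x)\le\big(1-\omega+\rho(\omega)\big)C^*,\qquad0\le\omega\le1.$$

Take $\omega=\alpha_p/\alpha_{p-1}-1>0$. The sequence $1/\alpha_j=1-\beta_j$ is convex by Lemma 2.1(ii). Hence, for $0\le j\le p$,

$$\frac1{\alpha_j}\ge\frac1{\alpha_p}+(p-j)\Big(\frac1{\alpha_{p-1}}-\frac1{\alpha_p}\Big)=\frac{1+\omega(p-j)}{\alpha_p}.$$

Thus $\rho(\omega)=\alpha_p$. The case $j=0$ gives $1+\omega p\le\alpha_p\le p+1$, so $\omega\le1$. Finally,

$$1-\omega+\alpha_p=2+\alpha_p\beta_{p-1}.\qquad\square$$

### 4.2. Lower bounds

THEOREM 4.3. *For every $\varepsilon>0$ there are networks of parallel links with unit demand, independent link costs and finitely many scenarios such that, respectively,*

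*(i) some local minimizer of (1.1) satisfies $C(x)\ge(\sigma_p^{\rm SP}-\varepsilon)C^*$;*

*(ii) every global minimizer of (1.1) satisfies $C(x)\ge(\gamma_p^{\rm SP}-\varepsilon)C^*$.*

*Proof.* Fix $\kappa>0$ and weights $\pi_0,\dots,\pi_p\ge0$ with sum 1. The $M$th network consists of the following links.

- One link has constant cost 1.
- For each $j$ with $\pi_j>0$ there is a group of $M$ links. Write $y=Mv/\pi_j$ for the scaled flow on such a link. Its cost is $y^p$ if it is active and $y^j$ otherwise.
- One *exceptional* link has cost $y_*^p+\kappa M^2\zeta$, where $y_*=Mv$ is its scaled flow. The independent variable $\zeta$ equals 1 with probability $1/M$ and 0 otherwise.

Let $\bar y_j\le1/\pi_j$ be the mean scaled flow in group $j$, and let $\Theta_M$ be the minimum of $1$, $y_*$ and all the $\bar y_j$. Put $g_j(y)=y^{j+1}+1-y$. By Lemma 2.1(i), this convex function has minimum value $1/\alpha_j$ on $[0,\infty)$, attained at $\vartheta_j$. Define

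$$\hat g_j(\theta)=\min_{y\ge\theta}g_j(y)=g_j(\max\{\theta,\vartheta_j\}),\qquad\Gamma(\theta)=\sum_j\pi_j\hat g_j(\theta)+\kappa\theta.$$

Then $\Gamma(0)=\sum_j\pi_j/\alpha_j$ and $\Gamma(1)=1+\kappa$. We apply Lemma 3.2 with $s=1$.

For (a), note that $C_M^*>0$. Set $y=\vartheta_j$ throughout group $j$ and $y_*=0$, and put the remaining flow on the constant link. This shows that $C_M^*\le\Gamma(0)+o(1)$. Next let $\bar x_M$ have $y_*=1$, have $y=1-1/M$ in all groups, and leave the constant link empty. Then $\Theta_M(\bar x_M)\to1$ and $C_M(\bar x_M)\to1+\kappa$. Every link costs at least $(1-1/M)^p$ in every scenario, so $S_M(\bar x_M)\ge1-o(1)$.

For (b), the constant link gives $S_M\le1$. Since $C_M\ge\kappa y_*$, a bound on $\varphi^M$ gives a bound on $y_*$. By Jensen's inequality,

$$\begin{aligned}C_M&\ge\Big(1-\sum_j\pi_j\bar y_j-\frac{y_*}M\Big)+(1-q)\sum_j\pi_j\bar y_j^{\,j+1}+\kappa y_*\\&=\sum_j\pi_jg_j(\bar y_j)+\kappa y_*-o(1)\ \ge\ \Gamma(\Theta_M)-o(1).\end{aligned}$$

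The exceptional link gives $S_M\le y_*^p+1/M$. Lemma 3.1 gives $S_M\le\bar y_j^{\,p}+o(1)$ whenever $\bar y_j\le1$. Hence $S_M\le\Theta_M^p+o(1)$. It remains to choose the parameters and verify (c).

(i) Since $\alpha_p\le p+1$, the maximum defining $\sigma_p^{\rm SP}$ is attained at some $j<p$. Take $\pi_j=1$ and $\kappa<p-j$. Then $\psi'(1)=j+\kappa-p<0$, so (c) holds for some $\theta_0<1$. As $\kappa\uparrow p-j$, the ratio $\Gamma(1)/\Gamma(0)=(1+\kappa)\alpha_j$ tends to $\sigma_p^{\rm SP}$.

(ii) Put $a=1/(1+\alpha_p\beta_{p-1})$, and take $\pi_{p-1}=a$, $\pi_p=1-a$ and $\kappa<a$. Then

$$\Gamma(0)=\frac{1-a}{\alpha_p}+a(1-\beta_{p-1})=a.$$

Moreover, $\psi(\theta)-\psi(1)=\chi(\theta)+(a-\kappa)(1-\theta)$, where

$$\chi(\theta)=(1-a)\hat g_p(\theta)+a\hat g_{p-1}(\theta)-a(1-\theta)-\theta^p.$$

Explicitly,

$$\chi(\theta)=\begin{cases}(1-a)(1-\theta)(1-\theta^p),&\vartheta_p\le\theta\le1,\\(1-a)(1/\alpha_p-\theta^p),&\vartheta_{p-1}\le\theta\le\vartheta_p,\\a\theta-\theta^p,&0\le\theta\le\vartheta_{p-1}.\end{cases}$$

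The continuous function $\chi$ is nonnegative on the first interval. On the second it is nonincreasing, and hence at least $\chi(\vartheta_p)\ge0$. On the third it is concave and nonnegative at both ends. Thus $\chi\ge0$ on $[0,1]$, and (c) holds with $\theta_0=0$.

As $\kappa\uparrow a$, the ratio $(1+\kappa)/a$ tends to $1+1/a=\gamma_p^{\rm SP}$. □

Theorems 4.2 and 4.3 prove Theorem 1.2(ii).

**Remark 2.** Both series-parallel constants are strictly smaller than the general ones. For $p\le4$ see Table 1.1. For $p\ge5$ one has $\gamma_p^{\rm SP}<1+\alpha_p<2\alpha_p$ and $\sigma_p^{\rm SP}\le(p+2)^2/4<(9/5)^{p+1}<\sigma_p$.

## 5. Comparison with other formulations

The following examples show that a bound independent of the distribution is not shared by the usual alternatives to (1.1).

**Example 5.1.** Consider ERM with the natural residual $\|x-\mathrm{proj}_X(x-F)\|^2$, or with the regularized gap function [1, 14]

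$$\max_{y\in X}\Big\{(x-y)^TF-\frac\eta2\|x-y\|^2\Big\}$$

for a fixed $\eta>0$. Take two parallel links, unit demand, and costs that do not depend on the flow. Suppose one link costs $t$ and carries $v$, and the other costs 0. The two residuals are then

$$2\min\{v,t/2\}^2\qquad\text{and}\qquad\max_{0\le d\le v}(td-\eta d^2).$$

For each of them there are $c_1,c_2>0$ such that the residual is at most $c_1t^2$, with equality when $v\ge c_2t$.

Fix $t=1/(2c_2)$ and $\varepsilon\in(0,1)$. Let $F=(0,t)$ with probability $\varepsilon$, and $F=(\varepsilon^{3/4}t,0)$ otherwise. The expected residual is at most $c_1\varepsilon^{3/2}t^2$ at $x=(1,0)$, and at least $c_1\varepsilon t^2$ whenever $x_2\ge1/2$. Every minimizer therefore has $x_1>1/2$. Since $C^*\le\varepsilon t$,

$$\frac{C(x)}{C^*}\ge\frac{1-\varepsilon}{2\varepsilon^{1/4}}\to\infty\qquad\text{as }\varepsilon\downarrow0.$$

In these instances $S$ is constant, so the solutions of (1.1) have cost exactly $C^*$.

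**Example 5.2.** Consider three nodes, a link $1\to2$ of cost zero, a link $1\to3$ of cost $1/5$, and a link $2\to3$. The OD-pair $(1,3)$ has demand $\varepsilon$. There are two equally likely scenarios.

- In the first, the pair $(2,3)$ has demand 1 and the link $2\to3$ costs 0.
- In the second, that pair has demand $\varepsilon$ and that link costs $v$.

In the EV-formulation the link $2\to3$ has cost $v/2$ and carries more than $1/2$, so it costs more than $1/4$. The EV-solution $x_{\rm EV}$ therefore sends the pair $(1,3)$ over the link $1\to3$. The recourse changes only the flow of the pair $(2,3)$, so $x_{\rm EV}\in D$ and $C(x_{\rm EV})\ge\varepsilon/5$.

Routing all traffic through $2\to3$ gives $C^*\le2\varepsilon^2$. Hence $C(x_{\rm EV})/C^*\ge1/(10\varepsilon)$, whereas every solution of (1.1) has ratio at most $9/4$.

**Remark 3.** With fixed demand the worst-case comparison is reversed. The EV-solution is then a Wardrop equilibrium for the expected costs, so its ratio is at most $\alpha_p$. For $p\ge2$, Theorems 2.3 and 3.5 show that passing from the EV-formulation to (1.1) exactly doubles this worst case.

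**Remark 4.** Our lower bounds use growing networks and large fluctuations, and in Section 3 each probe is correlated with its gates. We have not determined the exact constants for general networks with independent link costs, or under a prescribed bound on the relative size of the fluctuations.
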